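# Guided Beckmann Maps Are Locally Unique and Learnable at Every Guidance Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable Beckmann Maps (SBM) guide a one-step generator by feeding its own conditional and null predictions into the transport direction. Their consistency theorem equates stationarity of the stopped update with a guided conservation equation, but does not identify the solution. On a general data manifold, guided endpoint maps were known to exist only for guidance strength $\omega$ close to one. We construct such a map for every $\omega\ge1$, on one neighborhood of the data and with one Lipschitz constant. We then strengthen the consistency theorem: under a Hölder condition and a bound on normal expansion, the stopped update vanishes exactly at this map. Both conditions are sharp for $\omega>2$. The population training flow converges locally to the map at rate $e^{-t/\omega}$, and near the data the effective guidance strength is $2\omega/(\omega+1)$. Locality cannot be removed. For every $\omega>1$, there are three-point data sets on which no map is self-consistent at any input in a set of Gaussian mass arbitrarily close to one.

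## 1 Introduction

A one-step generator turns noise into a sample with a single network call. Beckmann Transport Models (BTM) obtain such a generator as the endpoint map of an autonomous flow, and train it by asking that it be conserved along that flow (Lee et al., 2026). SBM adds classifier-free guidance (CFG; Ho and Salimans, 2022) by correcting the flow with the map's own predictions (Unneberg et al., 2026). The flow then depends on the map, and the conservation equation becomes nonlinear.

The main theorem of SBM states that the population stopped update vanishes if and only if this equation holds. A second theorem constructs an endpoint solution near the data for sufficiently weak guidance, unique within a class of maps obeying prescribed Lipschitz bounds. The main SBM image models, however, use $\omega$ between 3 and 5. Existence at such strengths, identification of the stationary map, convergence of training, and global arrival at the data were left open.

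We address these questions through individual trajectories. A conserved prediction can be frozen as a parameter $z$ in an ordinary differential equation. When $z$ is a data point, it attracts at rate $1$ in the normal directions and at rate $1-\omega^{-1}$ in the tangential ones. The gap between the rates is only $1/\omega$, so direct estimates deteriorate as guidance grows. We show that the leading tangential drift does not depend on the data density. The guidance correction therefore cancels all but a fraction $1/\omega$ of it, which exactly offsets the small gap.

Our contributions are:

1. **Existence and identification at every strength.** A Lipschitz guided endpoint map exists on a neighborhood independent of $\omega$. It is the only stationary map satisfying two explicit regularity conditions (Theorem 1).
2. **Convergence and effective strength.** The population training flow converges locally to this map, in particular from the identity and from the unguided map (Theorem 2). We also compute the leading effect of guidance near the data (Theorem 3).
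3. **A global obstruction.** For any $\omega>1$, global self-consistent maps can fail to exist, even with Gaussian noise and three data points (Theorem 4).

### 1.1 Related work

**Autonomous flows and endpoint maps.** Lee et al. (2026) prove exact unguided transport onto manifolds of codimension at least two and derive the Eulerian equation of the flow map. Lin et al. (2026) learn the full autonomous flow map and apply guidance to velocity fields. The closest work is Unneberg et al. (2026). We take from it the objective, the first equivalence in Theorem 1(ii), one sharpness example, and the use of kernel moments in moving charts.

**Stopped gradients and guidance.** Shen et al. (2026) and Nath et al. (2026) use characteristics to prove convergence of stopped gradient flows for time-dependent flow maps with a prescribed velocity. We use characteristics in the same spirit, but our velocity depends on the map being trained. Cao et al. (2026) study whether guided diffusion trajectories approach the data, again for a prescribed field.

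**Invariant manifolds.** Our contraction argument is a form of the Lyapunov–Perron method for strong stable manifolds; see Fenichel (1974) and Hirsch, Pugh and Shub (1977) for the classical theory. The fields here need not be differentiable on the data, and the gap between the rates closes as $\omega\to\infty$, so we prove the estimates directly.

## 2 Beckmann Transport Models

We work under the hypotheses of the local existence theorem of SBM. The set $M\subset\mathbb R^d$ is a compact embedded $C^3$ manifold without boundary, of dimension $k\ge0$ and codimension $q=d-k\ge2$. The source $\mu_0$ has a strictly positive Schwartz density $\rho_0$. The conditional and null laws $\mu_1^c,\mu_1^\emptyset$ have strictly positive $C^2$ densities on $M$. Write $r(x)=\operatorname{dist}(x,M)$. A *tube* is a set $\{r<r_0\}$ with $r_0>0$.

For $c'\in\{c,\emptyset\}$ and $x\notin M$, define

$$
K(x,z)=\int_1^\infty \ell^{d-1}\rho_0\big(z+\ell(x-z)\big)\,d\ell,\qquad
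h_{c'}(x)=\int K(x,z)\,\mu_1^{c'}(dz),
$$

$$
V_{c'}(x)=\frac1{h_{c'}(x)}\int (z-x)K(x,z)\,\mu_1^{c'}(dz),
$$

and set $V_{c'}=0$ on $M$. The BTM current of the linear interpolant is $h_{c'}V_{c'}$. The endpoint maps of $V_c$ and $V_\emptyset$ are the unguided map $T_c^1$ and the null map $T_\emptyset$. For a field $Y$, we write $Y\cdot\nabla T$ for the derivative of $T$ along $Y$.

## 3 Guidance at every strength

### 3.1 The guided current and its stopped update

Put $\theta=1-\omega^{-1}\in[0,1)$. Draw $x_0\sim\mu_0$, $x_1\sim\mu_1^c$ and $S\sim U(0,1)$ independently, and set

$$
I=(1-S)x_0+Sx_1,\qquad \dot I=x_1-x_0,\qquad
\dot I^\omega=\dot I+\frac{\theta}{1-S}(T-T_\emptyset)(I).
$$

The direction $\dot I^\omega$ induces the current $h_cV^\omega[T]$, where

$$
V^\omega[T]=V_c+\theta(T-T_\emptyset).
$$

With $\lambda>0$, the SBM objective is

$$
\mathcal L(T)=\mathbb E\big|T(I)-\operatorname{sg}\big(T(I)+\dot I^\omega\cdot\nabla T(I)\big)\big|^2
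+\lambda\,\mathbb E\big|T(x_1)-\operatorname{sg}\big(x_1+\theta(T-T_\emptyset)(x_1)\big)\big|^2 .
$$

Call a bounded continuous map $T$ on a tube $U$ *admissible* if it is locally Lipschitz off $M$ and

$$
\mathbb E\big[(|\dot I^\omega|+|\dot I^\omega\cdot\nabla T(I)|^2)\mathbf 1_{I\in U}\big]<\infty .
$$

An admissible map is *stationary* if the variation $\delta_{\rm sg}\mathcal L(T)[H]$, taken with the targets frozen, vanishes for all $H\in C_c^\infty(U;\mathbb R^d)$. The guided conservation equation is

$$
V^\omega[T]\cdot\nabla T=0\ \text{ a.e. in }U\setminus M,\qquad T=\operatorname{id}\ \text{ on }M. \tag{1}
$$

A map is *self-consistent at $x$* if it is constant along a trajectory of $V^\omega[T]$ that starts at $x$ and converges to $T(x)\in M$. Such a trajectory solves

$$
\dot X=V_c(X)+\theta\big(z-T_\emptyset(X)\big),\qquad X(0)=x, \tag{2}
$$

with $z=T(x)$.

### 3.2 Stationarity identifies the endpoint map

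Define the normal expansion of $T$ by

$$
\kappa(T)=\limsup_{r(x)\downarrow0}\frac{r(T(x))}{r(x)} .
$$

It equals $0$ for maps into $M$ and $1$ for the identity.

**Theorem 1 (Existence and identification of the guided map).** *There are a tube $U_0$ and a constant $C$, both independent of $\omega$, with the following properties.*

*(i) For every $1\le\omega<\infty$ there is a $C$-Lipschitz map $T_c^\omega:U_0\to M$ that fixes $M$ and is self-consistent at every point. Its trajectories satisfy $r(X(s))\le r(x)$ and $|X(s)-T_c^\omega(x)|\le Cr(x)e^{-s}$.*

*(ii) Let $\omega>1$, and let $T:U\to\mathbb R^d$ be admissible on a tube $U\subset U_0$. Suppose that $T$ is $\alpha$-Hölder and*

$$
\max\Big\{\frac12,\,1-\frac1\omega\Big\}<\alpha\le1,\qquad \kappa(T)<\frac{\omega}{\omega-1}. \tag{3}
$$

*Then*

$$
T\text{ is stationary}\iff T\text{ satisfies (1)}\iff T=T_c^\omega\text{ on all of }U .
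$$

*(iii) If $\omega>2$ and $k\ge1$, some tube carries infinitely many stationary maps into $M$ that are Hölder with exponent $1-\omega^{-1}$.*

The first equivalence in (ii) is the SBM consistency theorem, localized to $U$. The second is new. It does not assume that $T$ takes values in $M$ or that its trajectories arrive there.

Part (iii) shows that the Hölder threshold is optimal for $\omega>2$. The bound on $\kappa$ is optimal for every $\omega>1$. Indeed, for $M=\{0\}$, the map $T(x)=x/\theta$ of Unneberg et al. (2026, Appendix A.2) satisfies (1), is admissible, and has $\kappa(T)=\omega/(\omega-1)$.

The proof is in Appendices A.1–A.5.

### 3.3 Learning the map

The stopped gradient flow of half the transport loss in $L^2(h_c\,dx)$ is

$$
\partial_tT_t=V^\omega[T_t]\cdot\nabla T_t . \tag{4}
$$

The boundary update vanishes as long as $T_t$ fixes $M$.

**Theorem 2 (Convergence of the population flow).** *Let $1\le\omega<\infty$. Let $T_0$ be either $T_c^1$, or a $C^2$ map near $M$ that fixes $M$ and has $\theta\kappa(T_0)<1$. There are a tube $U$ and a constant $C$ such that (4) has a Lipschitz a.e. solution on $[0,\infty)\times U$ that starts at $T_0$, fixes $M$, and satisfies*

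$$
|T_t(x)-T_c^\omega(x)|\le C\,r(x)\,e^{-t/\omega}.
$$

*It is the only solution from $T_0$ that is Lipschitz on $[0,t_1]\times U$ for every $t_1$. When $T_0=T_c^1$, both $U$ and $C$ are independent of $\omega$.*

The identity is an allowed initialization at every strength. No condition on $\partial U$ is needed. The proof is in Appendix A.6.

### 3.4 Guidance saturates near the data

Let $F=d\mu_1^c/d\mu_1^\emptyset$. Put $\psi(r)=r^2$ if $q>2$ and $\psi(r)=r^2\log(1/r)$ if $q=2$.

**Theorem 3 (Effective guidance strength).** *Let $k\ge1$. For $p\in M$ and a unit normal $\xi$, there is a positive definite operator $\Sigma(p,\xi)$ on $T_pM$, determined by $M$ and $\rho_0$, such that*

$$
(T_c^\omega-T_\emptyset)(p+r\xi)=\psi(r)\Big(\frac{\omega}{\omega+1}\,\Sigma(p,\xi)\nabla_M\log F(p)+o(1)\Big)
$$

*as $r\downarrow0$, uniformly in $p$, $\xi$ and $\omega\ge1$. Moreover $|T_c^\omega-T_c^1|\le C\theta\psi(r)$ near $M$, with $C$ independent of $\omega$.*

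Comparison with $\omega=1$ gives

$$
T_c^\omega-T_\emptyset=\frac{2\omega}{\omega+1}\,(T_c^1-T_\emptyset)+o(\psi(r)).
$$

To leading order, guidance thus amplifies the local conditional–null contrast by less than two. At $\omega=5$ the factor is $5/3$. The last bound of the theorem improves the weak-guidance estimate $C\theta r$ of SBM. The proof is in Appendix A.7.

### 3.5 Guidance can keep noise from reaching the data

SBM constructs global self-consistent maps for two data points. With three points, there may be none.

**Theorem 4 (Failure of global self-consistency).** *Let $d\ge2$, $\mu_0=\mathcal N(0,I_d)$, $\omega>1$ and $\varepsilon>0$. There are laws $\mu_1^c,\mu_1^\emptyset$ with the same three-point support $M$, and a ball $\mathsf B$ with $\mu_0(\mathsf B)\ge1-\varepsilon$, such that for $x\in\mathsf B$ and $z\in M$ no absolutely continuous solution of (2) converges to $z$. In particular, no map is self-consistent at any point of $\mathsf B$.*

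Where the null trajectory has no endpoint in $M$, the map $T_\emptyset$ may be given any values in the convex hull of $M$. All weights are positive, so $\mu_1^\emptyset$ is a class mixture containing $\mu_1^c$ with a small prior. The proof is in Appendix A.8.

## 4 Limitations and conclusion

**Limitations.** The results concern the population objective with a clean boundary loss and a fixed exact null map. They use the hypotheses of Section 2, which are stronger than those needed for the first equivalence of Theorem 1(ii) alone. Theorem 2 concerns a function-space flow in a specified metric and does not cover network parameters. We prove optimality of the Hölder threshold only for $\omega>2$.

**Future work.** It remains to characterize the data laws that admit global self-consistent maps, and to determine whether noisy boundary supervision removes the obstruction in Theorem 4.

**Conclusion.** Near the data, the guided stopped update determines a single regular endpoint map at every guidance strength, and the population flow learns it. Away from the data, a self-consistent map need not exist.

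## References

- R. Cao, Y. Wu, N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.
- R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 1989.
- N. Fenichel. Asymptotic stability with rate conditions. *Indiana Univ. Math. J.* 23, 1974.
- M. W. Hirsch, C. C. Pugh, M. Shub. *Invariant Manifolds.* Springer, 1977.
- J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.
- C.-K. Lee, F. Coeurdoux, Y. Chen, S. Tang, P. Potaptchik, Y. Du, M. S. Albergo, E. Vanden-Eijnden. Beckmann Transport Models: from autonomous flows to one-step maps. arXiv:2608.01692, 2026.
- J. Lin, M. Drieux, J. Y. Huang, S. Dandapanthula, N. M. Boffi. Equilibrium flow maps. arXiv:2612.10110, 2026.
- I. Nath, T. Stanic, A. J. Bose, G. Gidel, Q. Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674, 2026.
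- M. W. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads: stationarity, convergence, and a case study on flow map learning. arXiv:2609.16222, 2026.
- U. Unneberg, S. Wang, C.-K. Lee, F. Berg, B. Kozinsky, Y. Du, M. S. Albergo, E. Vanden-Eijnden. Scalable Beckmann Maps improve one-step generation. arXiv:2611.28286, 2026.

## A Proofs and theoretical analysis

We first isolate the part of the drift shared by the two labels, and then solve a boundary value problem for trajectories. In Appendices A.1–A.3, all constants are independent of $\omega$ and of the center of the chart.

### A.1 The leading drift does not depend on the label

**Charts.** By compactness there is $\varrho>0$ with the following property. In orthonormal coordinates $T_pM\times N_pM$ centered at any $p\in M$, the part of $M$ in the product of the balls of radius $8\varrho$ is the graph of a function $\varphi$. This function has $\varphi(0)=0$, $D\varphi(0)=0$, $|D\varphi|\le\frac12$ and uniformly bounded $C^3$ norm. Write

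$$
x=\Psi(u,v)=(u,\varphi(u)+v)
$$

for $|u|\le\varrho$ and small $|v|$. We shrink this domain finitely many times without comment. Comparing $x$ with its nearest point on $M$ gives

$$
r(x)\le|v|\le\big(1+C(|u|+|v|)\big)r(x). \tag{5}
$$

The *chart components* of a vector $(y_1,y_2)$ at $x$ are $(y_1,\,y_2-D\varphi(u)y_1)$.

For $j\ge1$, write $f\in\mathcal O(j)$, with constant $L$, if $f(u,0)=0$ and

$$
|f(u,v)-f(\tilde u,\tilde v)|\le L\bar v^{\,j-1}\big(|v-\tilde v|+\bar v\,|u-\tilde u|\big),\qquad \bar v=\max\{|v|,|\tilde v|\}.
$$

For $v\ne0$, define the bracket $[f]=|f|+|\partial_uf|+|v||\partial_vf|$, which is submultiplicative. If $[f]\le C|v|^j$, then $f$, extended by zero, lies in $\mathcal O(j)$. By Taylor's theorem,

$$
R(u,\eta)=\varphi(u+\eta)-\varphi(u)-D\varphi(u)\eta
$$

lies in $\mathcal O(2)$ as a function of $(u,\eta)$.

**Lemma 5 (Shared leading drift).** *For $c'\in\{c,\emptyset\}$, the chart components of $V_{c'}$ are $(A_{c'},-v+B_{c'})$, where*

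$$
[A_{c'}-A_0]+[B_{c'}]\le C|v|^{3/2}.
$$

*The function $A_0$ does not depend on $c'$, is positively homogeneous of degree one in $v$, and satisfies $[A_0]+[\partial_uA_0]+|v|[\partial_vA_0]\le C|v|$.*

*Proof.* Let $K_0(z,y)=\int_0^\infty\ell^{d-1}\rho_0(z+\ell y)\,d\ell$. This function is smooth and positive for $y\ne0$, and homogeneous of degree $-d$ in $y$. The difference $K(x,z)-K_0(z,x-z)$ extends smoothly to $x=z$.

Write the chart components of $z-x$ as $(P_1,P_2-v)$, and put $P_0=1$ and $N_j=\int P_jK\,d\mu_1^{c'}$. Then $A_{c'}=N_1/N_0$ and $B_{c'}=N_2/N_0$. For $z=\Psi(u+\eta,0)$ we have $P_1=\eta$ and $P_2=R(u,\eta)$.

Let $m$ be the positive $C^2$ density of $\mu_1^{c'}$ in the coordinate $u$. Let $\chi$ be a smooth cutoff equal to one near $0$ and supported in $|\eta|<\varrho$. Up to terms with bounded bracket,

$$
N_j=\int_{\mathbb R^k}\chi(\eta)P_jK_0(z,y)\,m(u+\eta)\,d\eta,\qquad y=x-z .
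$$

Put $z_0=\Psi(u,0)$, $y_0=(-\eta,\,v-D\varphi(u)\eta)$ and $\langle\eta\rangle=|\eta|+|v|$. Brackets are taken at fixed $\eta$. Those of $z-z_0$ and $m(u+\eta)-m(u)$ are $O(|\eta|)$, and that of $y-y_0=(0,-R)$ is $O(|\eta|^2)$. Every convex combination of $y_0$ and $y$ has length comparable to $\langle\eta\rangle$ and $u$-derivative $O(|\eta|)$. Interpolating linearly in $(z,y,m)$ and using homogeneity therefore gives

$$
\begin{aligned}
{}[K_0(z,y)m(u+\eta)]&\le C\langle\eta\rangle^{-d},\\
[K_0(z,y)m(u+\eta)-K_0(z_0,y_0)m(u)]&\le C\langle\eta\rangle^{1-d}.
\end{aligned}\tag{6}
$$

For $j=0,1$, let $N_j^0=\int_{\mathbb R^k}P_jK_0(z_0,y_0)\,d\eta$. These integrals converge because $j<q$. They are homogeneous of degree $j-q$ in $v$ and have bounded derivatives up to order two on $|v|=1$, and $N_0^0\asymp|v|^{-q}$. Inserting the cutoff $\chi$ changes them by terms with bounded bracket.

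We have $[P_j]\le C|\eta|^j$, and $\int\langle\eta\rangle^{i-d}d\eta=C_i|v|^{i-q}$ for $i<q$. On the support of $\chi$ we also have $\langle\eta\rangle\le C\langle\eta\rangle^{1/2}$. Hence (6) yields

$$
[N_j-mN_j^0]\le C|v|^{j+1/2-q}\quad(j=0,1),\qquad [N_2]\le C|v|^{3/2-q}.
$$

In particular $N_0\asymp|v|^{-q}$ and $[1/N_0]\le C|v|^q$ for small $v$. Set $A_0=N_1^0/N_0^0$, which does not involve $m$. The claims follow from $B_{c'}=N_2/N_0$ and

$$
A_{c'}-A_0=\frac{(N_1-mN_1^0)-A_0(N_0-mN_0^0)}{N_0}.
$$

When $k=0$, the variable $u$ is absent and each integral in $\eta$ is an evaluation at $\eta=0$. ∎

### A.2 A boundary value problem for trajectories

With constants $\zeta$ and $n$, consider

$$
u=\zeta-w,\qquad \dot w=-\theta w-a,\qquad \dot v=-v+\theta n+b, \tag{7}
$$

where

$$
a=(1-\theta)A_0(u,v)+a_1(u,v),\qquad b=b_1(u,v)+\theta R(u,w),\qquad a_1,b_1\in\mathcal O(3/2). \tag{8}
$$

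Let $L\ge1$ bound the constants of $A_0\in\mathcal O(1)$, $a_1$, $b_1$ and $R$.

Fix a horizon $t\in[0,\infty]$, an exponent $\sigma\in(\frac12,1]$ and constants $\Lambda,W\ge1$. Put $\epsilon_s=\epsilon e^{-s}$. Let $\mathcal P$ be the set of continuous paths $(w,v)$ up to time $t$ with

$$
|v(s)|\le\Lambda\epsilon_s,\qquad |w(s)|\le W\epsilon_s^\sigma .
$$

Given $|u_0|\le\varrho/2$, set $\zeta=u_0+w(0)$ and $u(s)=\zeta-w(s)$. We take $\epsilon$ so small that the paths stay in the chart, $\Lambda\epsilon\le\frac14$ and $W\epsilon^\sigma\le\frac12$.

Write $\delta$ for the difference between the quantities attached to two paths. The set $\mathcal P$ is complete for the distance

$$
D=\max\Big\{\sup_s\frac{|\delta v(s)|}{\Lambda\epsilon_s},\ \sup_s\frac{|\delta w(s)|}{W\epsilon_s^\sigma}\Big\}.
$$

Put $\hat D=D+|\delta u_0|$, and define

$$
\mathcal A(s)=\int_s^te^{\theta(s'-s)}a\,ds',\qquad \mathcal B(s)=\int_0^se^{s'-s}b\,ds' .
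$$

**Lemma 6 (Integral bounds).** *There is $\gamma=\gamma(\epsilon)$, independent of $\theta$ and $t$ and tending to zero with $\epsilon$, such that on $\mathcal P$*

$$
|\mathcal A|\le2L\Lambda\epsilon_s,\qquad|\delta\mathcal A|\le4L\Lambda\epsilon_s\hat D,\qquad
|\mathcal B|\le\gamma\min\{s,1\}\,\epsilon_s,\qquad|\delta\mathcal B|\le\gamma\epsilon_s\hat D .
$$

*Proof.* We have $|\delta u(s)|\le|\delta u_0|+2W\epsilon^\sigma D\le\hat D$. So any $f\in\mathcal O(j)$ with constant $L$ satisfies, along the paths,

$$
|f|\le L(\Lambda\epsilon_s)^j,\qquad|\delta f|\le2L(\Lambda\epsilon_s)^j\hat D. \tag{9}
$$

The same bounds hold for $R(u,w)$ with $(W\epsilon_s^\sigma)^2$ in place of $(\Lambda\epsilon_s)^j$. The claims for $\mathcal A$ follow from $\Lambda\epsilon\le\frac14$ and

$$
(1-\theta)\int_s^\infty e^{\theta(s'-s)}\epsilon_{s'}\,ds'=\epsilon_s,\qquad
\int_s^\infty e^{\theta(s'-s)}\epsilon_{s'}^{3/2}\,ds'\le2\epsilon_s^{3/2}.
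$$

The first identity is where the factor $1-\theta$ in (8) removes the dependence on $\omega$.

For $\mathcal B$, put $\gamma_s=2L(\Lambda^{3/2}\epsilon_s^{1/2}+W^2\epsilon_s^{2\sigma-1})$. Then $|b|\le\gamma_s\epsilon_s$ and $|\delta b|\le\gamma_s\epsilon_s\hat D$. Take $\gamma=\int_0^\infty\gamma_s\,ds$, which also dominates $\sup_s\gamma_s$. ∎

We impose $u(0)=u_0$, $v(0)=v_0$ and the terminal conditions $w(t)=f(u(t),v(t))$ and $n=g(u(t),v(t))$. For $t=\infty$ we take $f=g=0$, meaning that $n=0$ and $e^{\theta s}w(s)\to0$. With these conditions, (7) is equivalent to

$$
\begin{aligned}
w(s)&=e^{\theta(t-s)}f(u(t),v(t))+\mathcal A(s),\\
v(s)&=e^{-s}v_0+\theta(1-e^{-s})\,g(u(t),v(t))+\mathcal B(s).
\end{aligned}\tag{10}
$$

**Proposition 7 (Uniform solvability).** *Let $f,g\in\mathcal O(1)$ with constant $L$, and suppose $\theta\operatorname{Lip}_vg\le\beta<1$. Take $\sigma=1$, $\Lambda=2/(1-\beta)$ and $W=12L\Lambda$. There is $\epsilon_0>0$ such that (10) has exactly one solution in $\mathcal P$ whenever $|v_0|\le\epsilon\le\epsilon_0$. It satisfies $|v(s)|\le|v_0|$, and two such solutions satisfy*

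$$
D\le C\big(|\delta u_0|+|\delta v_0|/\epsilon\big). \tag{11}
$$

*Consequently $w(0)$ and $n$ lie in $\mathcal O(1)$ as functions of $(u_0,v_0)$. The constants depend only on $L$, $\beta$ and the size of the chart.*

*Proof.* Choose $\epsilon_0$ so that $\gamma+2LW\epsilon\le(1-\beta)/2$ for $\epsilon\le\epsilon_0$. Since $e^{\theta(t-s)}\epsilon_t\le\epsilon_s$, the right sides of (10) are bounded by $3L\Lambda\epsilon_s$ and by $(1+\beta\Lambda+\gamma)\epsilon_s\le\Lambda\epsilon_s$. They therefore define a map of $\mathcal P$ into itself.

By (9) and Lemma 6, the difference of the first right sides, divided by $W\epsilon_s$, is at most $\hat D/2$. The difference of the second, divided by $\Lambda\epsilon_s$, is at most

$$
\frac{|\delta v_0|}{\Lambda\epsilon}+\beta D+L\big(|\delta u_0|+2W\epsilon D\big)+\gamma\hat D .
$$

Thus the map contracts by the factor $(1+\beta)/2$, and its fixed points obey (11). The sets $\mathcal P$ increase with $\epsilon$, so the solution does not depend on $\epsilon$. It vanishes when $v_0=0$. Taking $\epsilon=\max\{|v_0|,|\tilde v_0|\}$ in (11) gives the $\mathcal O(1)$ bounds.

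Finally, take $\epsilon=|v_0|$ and let $v_*=\sup_s|v(s)|$. Since $se^{-s}\le1-e^{-s}$,

$$
|v(s)|\le e^{-s}\epsilon+(1-e^{-s})(\beta v_*+\gamma\epsilon).
$$

Hence $v_*\le\max\{\epsilon,\beta v_*+\gamma\epsilon\}$. As $\beta+\gamma<1$, this forces $v_*\le\epsilon$. ∎

### A.3 Existence at every strength

*Proof of Theorem 1(i).* **The null map.** By Lemma 5, the null flow has the form (7)–(8) with $\theta=0$, $a=A_\emptyset$ and $b=B_\emptyset$. Proposition 7 with $t=\infty$ and $\beta=0$ gives

$$
T_\emptyset(\Psi(u,v))=\Psi(u+G(u,v),0),\qquad G\in\mathcal O(1).
$$

By Euler's identity $\partial_vA_0\,v=A_0$, along this flow we have

$$
\frac d{ds}(u+A_0)=Q,\qquad Q=A_\emptyset-A_0+\partial_uA_0\,A_\emptyset+\partial_vA_0\,B_\emptyset .
$$

Lemma 5 gives $Q\in\mathcal O(3/2)$. Since $G=A_0+\int_0^\infty Q\,ds$, the estimates (9) and (11) imply

$$
G-A_0\in\mathcal O(3/2). \tag{12}
$$

**The guided trajectories.** Let $z=\Psi(\zeta,n)$ and $w=\zeta-u$. The chart components of $z-T_\emptyset(x)$ are

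$$
\big(w-G,\ n+R(u,w)-R(u,G)\big). \tag{13}
$$

Hence (2) is the system (7) with

$$
a=A_c-\theta G,\qquad b=B_c-\theta R(u,G)+\theta R(u,w).
$$

By (12) and Lemma 5, the function $a_1=(A_c-A_0)-\theta(G-A_0)$ lies in $\mathcal O(3/2)$. So does $b_1=B_c-\theta R(u,G)$. The constants are uniform in $\theta$, so (8) holds uniformly. Proposition 7 with $t=\infty$, $\beta=0$ and $\epsilon=|v_0|$ gives $z\in M$ and a solution of (2) with

$$
r(X(s))+|X(s)-z|\le Cr(x)e^{-s}. \tag{14}
$$

**From charts to a map.** Neither (2) nor (14) refers to a chart. Take any tail of $X$, and any chart in which its starting point has $|u_0|\le\varrho/2$. By (5) and (14), the tail lies in $\mathcal P$ for $\epsilon=C'r(x)$, with $C'$ uniform, and it solves (10). If $C'r(x)\le\epsilon_0$, it is the solution that Proposition 7 supplies in that chart.

So on a tube $U_0$ independent of $\omega$, the value $T_c^\omega(x)=z$ is well defined, and $T_c^\omega(X(s))=z$ for all $s$. This is self-consistency. The chart centered at the nearest point to $x$ shows that $r(X(s))\le|v(s)|\le|v_0|=r(x)$. In every chart,

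$$
T_c^\omega(\Psi(u,v))=\Psi(u+G^\omega(u,v),0)
$$

with $G^\omega\in\mathcal O(1)$ uniformly in $\omega$. This gives the Lipschitz bound for nearby points, and boundedness of $M$ gives it for the others. ∎

### A.4 Identification of the stationary map

We use two chain rules for Lipschitz functions. The first is an elementary case of the commutator argument of DiPerna and Lions (1989).

**Lemma 8 (Chain rules).** *(a) Let $Y$ be a continuous field and $Z$ a locally Lipschitz map. Suppose $|Y\cdot\nabla Z|\le C|Z|$ a.e. near a compact trajectory segment $X$ of $Y$. Then $|\frac d{ds}Z(X)|\le C|Z(X)|$ for a.e. $s$.*

*(b) Let $Y$ be a Lipschitz field that conserves $\tau=u+\tilde G(u,v)$, where $\tilde G\in\mathcal O(1)$. Let $X$ be a $C^1$ curve, and let $(y_1,y_2)$ be the chart components of $\dot X-Y(X)$. Then for a.e. $s$,*

$$
\Big|\frac d{ds}\tau(X)-y_1\Big|\le C\big(|y_2|+|v||y_1|\big).
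$$

*Proof.* (a) Let $\phi_\epsilon$ be a mollifier. Since $Y$ is continuous and $\nabla Z$ is locally bounded, $Y\cdot\nabla(Z*\phi_\epsilon)-(Y\cdot\nabla Z)*\phi_\epsilon\to0$ uniformly on the segment. Integrate along any subsegment and let $\epsilon\to0$.

(b) After a short time $\ell$, the chart coordinates of $X$ differ from those of the $Y$-trajectory through $X(s)$ by $\ell(y_1,y_2)+o(\ell)$. The latter trajectory conserves $\tau$, so the definition of $\mathcal O(1)$ gives the bound. ∎

*Proof of Theorem 1(ii).* The first equivalence follows the argument of Unneberg et al. (2026). Conditioning on $I$ and using $T_\emptyset=\operatorname{id}$ on $M$ gives

$$
\delta_{\rm sg}\mathcal L(T)[H]=-2\int H\cdot\big(V^\omega[T]\cdot\nabla T\big)h_c\,dx+\frac{2\lambda}\omega\int H\cdot(T-\operatorname{id})\,d\mu_1^c .
$$

For admissible $T$, the two measures are finite and mutually singular. Their sum vanishes exactly when both do. Since $T$ is continuous and $\mu_1^c$ has full support in $M$, this is (1).

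The map $T_c^\omega$ is constant along its trajectories, so it satisfies (1). Conversely, assume (1) and (3).

*Step 1: the prediction is conserved.* Fix $x\in U\setminus M$ and put $z=T(x)$. By Lemma 8(a) with $C=0$, the trajectory $X$ of $V^\omega[T]$ from $x$ has $T(X)=z$ as long as it remains in $U\setminus M$. It therefore solves (2).

If it reached $M$ in finite time, continuity of $T$ would force it to arrive at $z$. But a point $z\in M$ is an equilibrium of the Lipschitz field (2), and cannot be reached in finite time. So $X$ stays off $M$.

*Step 2: the prediction lies on $M$.* Use the chart centered at the nearest point to $x$, and write $z=\Psi(\zeta,n)$. Both $\zeta$ and $n$ tend to zero uniformly as $r(x)\to0$. Put $N=|v|+|w|/(4L)$. Since $|a|\le2L|v|$, equation (7) gives

$$
\dot N\le-\tfrac\theta2N+\theta|n|+CN^{3/2}\le-\tfrac\theta4N+\theta|n|
$$

while $N$ is small. For $x$ close to $M$, it follows that $N(s)\le N(0)e^{-\theta s/4}+4|n|$ for all $s$. Thus $X$ stays in a neighborhood of the chart center that shrinks as $r(x)\to0$.

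Moreover $\limsup_s|b|\le C|n|^{3/2}$, so $\limsup_s|v|\le\theta|n|+C|n|^{3/2}$. Choose $\kappa'$ with $\kappa(T)<\kappa'<1/\theta$. For $x$ close to $M$, the identity $T(X(s))=z$ and (5) give $|n|\le\kappa'|v(s)|$ for all $s$. Hence

$$
|n|\le\kappa'\theta|n|+C|n|^{3/2},
$$

which forces $n=0$ when $x$ is close enough to $M$.

*Step 3: the trajectory converges at the fast rate.* Since $T$ fixes $M$ and is $\alpha$-Hölder,

$$
|w|\le|T(X)-X|\le C|v|^\alpha .
$$

So $|b|\le C|v|^{1+\alpha'}$, where $\alpha'=\min\{\frac12,2\alpha-1\}>0$. This gives $\frac d{ds}\log|v|\le-1+C|v|^{\alpha'}$. For small $r(x)$ we first obtain $|v|\le r(x)e^{-s/2}$, and then, by integrating again, $|v|\le2r(x)e^{-s}$.

Because $\alpha>\theta$, it follows that $e^{\theta s}w\to0$. Thus $(w,v)$ solves (10) with $t=\infty$. The bound on $\mathcal A$ in Lemma 6 uses only the bound on $v$, and it gives $|w|\le4Lr(x)e^{-s}$. The path therefore lies in $\mathcal P$ with $\Lambda=2$ and $\epsilon=r(x)$. Proposition 7 shows that $T=T_c^\omega$ on some smaller tube.

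*Step 4: the equality extends to $U$.* The difference $Z=T-T_c^\omega$ satisfies

$$
V^\omega[T_c^\omega]\cdot\nabla Z=-\theta Z\cdot\nabla T\quad\text{a.e.}
$$

The trajectory of $V^\omega[T_c^\omega]$ from any $x\in U\setminus M$ stays in $U\setminus M$ and enters the smaller tube in finite time. There $Z=0$. Lemma 8(a) and Gronwall's inequality, applied backward in time, give $Z(x)=0$. ∎

### A.5 Nonuniqueness at the critical exponent

*Proof of Theorem 1(iii).* Here $\theta>\frac12$. We construct trajectories that approach their endpoints at the slow tangential rate.

**Construction.** Fix a chart and a smooth function $\phi:\mathbb R^k\to\mathbb R^k$, supported in $|\zeta|<\varrho/4$, with $|\phi|,|D\phi|\le1$. Use $\mathcal P$ with $t=\infty$, $\sigma=\theta$, $\Lambda=2$ and $W=8$. For $\epsilon/2\le|v_0|\le3\epsilon/2$, consider

$$
w(s)=e^{-\theta s}\phi(\zeta)|v_\infty|^\theta+\mathcal A(s),\qquad
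v(s)=e^{-s}v_0+\mathcal B(s),\qquad v_\infty=v_0+\int_0^\infty e^sb\,ds. \tag{15}
$$

Take $\epsilon$ so small that $\gamma\le\frac18$ and $8L\epsilon^{1-\theta}\le1$. Lemma 6 gives $\epsilon/4\le|v_\infty|\le2\epsilon$ and $|\delta v_\infty|\le|\delta v_0|+\gamma\epsilon\hat D$.

The right sides for $w$ and $v$ are bounded by $3\epsilon_s^\theta$ and $2\epsilon_s$. Their differences are bounded respectively by

$$
\epsilon_s^\theta\big(2\hat D+4|\delta v_\infty|/\epsilon+\hat D\big),\qquad
\epsilon_s\big(|\delta v_0|/\epsilon+\gamma\hat D\big).
$$

So (15) defines a contraction of $\mathcal P$ with factor $\frac12$, and its fixed points satisfy (11). They solve (7) with $n=0$.

The solution for $\epsilon=|v_0|$ has $|w|\le3\epsilon_s^\theta$ and $\frac78\epsilon_s\le|v|\le\frac98\epsilon_s$. It therefore lies in $\mathcal P$ for every other allowed $\epsilon$, so the solution does not depend on this choice. Its tail from time $s$ solves (15) at the scale $\epsilon_s$, because restarting multiplies $v_\infty$ by $e^{-s}$. Hence

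$$
T_\phi(\Psi(u_0,v_0))=\Psi(u_0+w(0),0)
$$

is conserved along $V^\omega[T_\phi]$.

For $3\varrho/8\le|u_0|\le\varrho/2$ and small $v_0$, the solution from Appendix A.3 has $\phi(\zeta)=0$ and lies in the present $\mathcal P$. There $T_\phi=T_c^\omega$. We may thus extend $T_\phi$ by $T_c^\omega$ to the rest of a small tube, and by the identity on $M$.

**Regularity.** We have $|w(0)|\le3|v_0|^\theta$. By (11), $w(0)$ is Lipschitz in $u_0$, and locally Lipschitz in $v_0\neq0$ with constant $C|v_0|^{\theta-1}$. Thus $T_\phi$ is $\theta$-Hölder, satisfies (1), and has $|\nabla T_\phi|\le Cr^{\theta-1}$. Since $w(0)/|v_0|^\theta\to\phi(u_0)$ as $v_0\to0$, different choices of $\phi$ give different maps.

**Admissibility.** We use $r(I)\le(1-S)|\dot I|$. On the tube,

$$
|\dot I^\omega|\le|\dot I|+C|\dot I|^\theta(1-S)^{\theta-1},
$$

which is integrable. By (1) and $|V_c|\le Cr$,

$$
|\dot I^\omega\cdot\nabla T_\phi|=\Big|\Big(\dot I-\frac{V_c(I)}{1-S}\Big)\cdot\nabla T_\phi\Big|\le C|\dot I|\,r(I)^{\theta-1}.
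$$

The density of $I$ is given by the formula for $h_c$ with $\ell^{d-2}$ in place of $\ell^{d-1}$. On the tube it is at most $C\int|x-z|^{1-d}\mu_1^c(dz)\le Cr^{1-q}$. So $r(I)^{-j}$ is integrable for every $0<j<1$.

Since $2-2\theta<1$ and $\dot I$ has all moments, Hölder's inequality shows that the squared residual is integrable. Thus $T_\phi$ is admissible. It is stationary by the first equivalence in Appendix A.4, which did not use (3). ∎

### A.6 Convergence of the population flow

*Proof of Theorem 2.* **Existence.** Write $T_0(\Psi(u,v))=\Psi(u+f,g)$. For $T_0=T_c^1$ we have $f=G^1$ and $g=0$, and we take $\beta=0$.

In the other case, $f$ and $g$ are $C^2$ and vanish at $v=0$, so they lie in $\mathcal O(1)$. By (5), $|\partial_vg(0,0)|\le\kappa(T_0)$. After shrinking the charts, $\theta\operatorname{Lip}_vg\le\beta<1$.

In either case, Proposition 7 with horizon $t$ gives a point $z$ and a solution of (2) with $z=T_0(X(t))$, and (14) holds on $[0,t]$. Define $T_t(x)=z$. The terminal condition does not refer to a chart. So the last step of Appendix A.3 shows, on a tube $U\subset U_0$ independent of $t$, that $T_t$ is well defined, fixes $M$, and is Lipschitz uniformly in $t$. It also shows that $X$ stays in $U$ and

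$$
T_{t-s}(X(s))=T_t(x),\qquad0\le s\le t .
$$

Since $|X(s)-x|\le Cs$, this identity gives Lipschitz continuity in $t$. Differentiating it at $s=0$ gives (4) almost everywhere.

**Rate.** Take $\epsilon=r(x)$ in the chart centered at the nearest point to $x$. Along $X$, put $E=w-G^\omega(u,v)$. We have

$$
\dot X-V^\omega[T_c^\omega](X)=\theta\big(z-T_c^\omega(X)\big).
$$

As in (13), the chart components of this vector are $\theta E$ and $\theta n+O(\epsilon_s|E|)$. Lemma 8(b) gives

$$
|\dot E+\theta E|\le C\big(\theta|n|+\epsilon_s|E|\big).
$$

At the terminal time, $|E(t)|+|n|\le C\epsilon_t$. Apply Gronwall's inequality backward to $e^{\theta s}E(s)$, using $\int_0^\infty\epsilon_s\,ds=\epsilon$. This gives

$$
|E(0)|\le Ce^{\theta t}\epsilon_t=Cr(x)e^{-t/\omega}.
$$

The rate follows from $|T_t(x)-T_c^\omega(x)|\le C(|E(0)|+|n|)$. When $T_0=T_c^1$, no constant depends on $\omega$.

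**Uniqueness.** Let $\tilde T$ be another solution in the stated class, and put $Z=\tilde T-T$. Then

$$
\partial_tZ-V^\omega[T]\cdot\nabla Z=\theta Z\cdot\nabla\tilde T .
$$

Apply Lemma 8(a) in space-time along $s\mapsto(t-s,X(s))$, on compact subintervals of $(0,t)$. Since $Z$ is continuous and vanishes at training time zero, Gronwall's inequality gives $Z=0$. ∎

### A.7 The effective guidance strength

*Proof of Theorem 3.* **The difference of the fields.** Let $x=p+r\xi$, and let $\pi_x$ be the probability measure proportional to $K(x,z)\mu_1^\emptyset(dz)$. Then

$$
\Delta(x):=V_c(x)-V_\emptyset(x)=\frac{\operatorname{Cov}_{\pi_x}(z,F(z))}{\mathbb E_{\pi_x}F}.
$$

We have $K(x,z)\le C(r+|z-p|)^{-d}$ and $h_\emptyset\asymp r^{-q}$. Integrating over $M$, the first three moments of $|z-p|$ under $\pi_x$ are $O(r)$, $O(\psi(r))$ and $o(\psi(r))$.

Let $\eta$ be the projection of $z-p$ on $T_pM$. Up to errors $O(|z-p|^2)$, we have $z-p=\eta$ and $F(z)-F(p)=\eta\cdot\nabla_MF(p)$. Hence

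$$
\Delta(x)=\operatorname{Cov}_{\pi_x}(\eta)\,\nabla_M\log F(p)+o(\psi(r)).
$$

Apply (6) with the weight $\eta\eta^\top$. The resulting error is at most $C+C\int_{|\eta|<\varrho}\langle\eta\rangle^{3-d}d\eta=o(r^{-q}\psi(r))$. Rescaling $\eta$ by $r$ then gives

$$
\mathbb E_{\pi_x}[\eta\eta^\top]=r^2\,\frac{\int\chi(r\eta)\,\eta\eta^\top K_0(p,\xi-\eta)\,d\eta}{\int K_0(p,\xi-\eta)\,d\eta}+o(\psi(r)),
$$

where the integrals are over $T_pM$. By Lemma 5, $\mathbb E_{\pi_x}\eta=rA_0(0,\xi)+o(r)$.

For $q>2$, it follows that $\operatorname{Cov}_{\pi_x}(\eta)/\psi(r)$ converges to the covariance $\Sigma(p,\xi)$ of the density proportional to $K_0(p,\xi-\eta)$. For $q=2$, use $K_0(p,\xi-\eta)=K_0(p,-\eta)+O(|\eta|^{-d-1})$ for $|\eta|\ge1$. The limit is then

$$
\Sigma(p,\xi)=\frac{\int_{|\eta|=1}\eta\eta^\top K_0(p,-\eta)\,d\mathcal H^{k-1}(\eta)}{\int K_0(p,\xi-\eta)\,d\eta}.
$$

In both cases $\Sigma$ is continuous and positive definite, and the convergence is uniform. With $\Gamma=\Sigma\nabla_M\log F\in T_pM$, we have shown

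$$
\Delta(p+r\xi)=\psi(r)\big(\Gamma(p,\xi)+o(1)\big). \tag{16}
$$

**Integration along the guided trajectory.** Use the chart centered at $p$, with $\epsilon=r$. Let $X$ be the trajectory of $V^\omega[T_c^\omega]$ from $x$, and let $(\Delta_1,\Delta_2)$ be the chart components of $\Delta(X)$. Put $E=w-G(u,v)$. Lemma 8(b) for the null field, together with (13), gives

$$
\dot E=-\theta E-\Delta_1-\mathcal R,\qquad|\mathcal R|\le C\big(|\Delta_2|+\epsilon_s|\Delta_1|+\epsilon_s|E|\big).
$$

Since $|E|\le C\epsilon_s$ and $\theta<1$,

$$
E(s)=\int_s^\infty e^{\theta(s'-s)}(\Delta_1+\mathcal R)\,ds' .
$$

By (14) and (16), $|\Delta_1|+|\mathcal R|\le C\psi(r)(1+s)e^{-2s}$. The integral formula then bounds $|E(s)|$ in the same way, uniformly in $\theta$.

By Lemma 6, $u(s)=O(r)$ and $v(s)=re^{-s}(\xi+o(1))$. So (16) gives $\Delta_1/\psi(r)\to e^{-2s}\Gamma(p,\xi)$. As $\Gamma$ is tangent, it also gives $\Delta_2/\psi(r)\to0$, and hence $\mathcal R/\psi(r)\to0$. These limits are uniform in $(p,\xi,\theta)$ and in bounded $s$. By dominated convergence,

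$$
E(0)=\psi(r)\Big(\frac{\Gamma(p,\xi)}{2-\theta}+o(1)\Big).
$$

The vector $(T_c^\omega-T_\emptyset)(x)$ has tangential part $E(0)$ and normal part $O(r|E(0)|)$. Since $1/(2-\theta)=\omega/(\omega+1)$, the expansion follows.

Finally, $T_c^1$ is Lipschitz and conserved by $V_c$, while $|\dot X-V_c(X)|\le C\theta|E|$. So $|\frac d{ds}T_c^1(X)|\le C\theta|E|$ for a.e. $s$. Integrating, and using $T_c^1(X(s))\to T_c^\omega(x)$, gives $|T_c^\omega-T_c^1|\le C\theta\psi(r)$. ∎

### A.8 A three-point obstruction

*Proof of Theorem 4.* **The support.** Choose $R_0>0$ so that the closed ball $\mathsf B$ of radius $R_0$ about the origin has $\mu_0(\mathsf B)\ge1-\varepsilon$. Put $\ell=R_0/\theta$ and

$$
z_1=-(R_0+1)e_2,\qquad z_2=z_1+\ell e_1,\qquad z_3=z_2+e_2,\qquad x_*=z_1+\theta(z_1-z_2).
$$

Let $\mathcal C$ be the convex hull of $\mathsf B\cup\{x_*\}$, and let $y(x)=x\cdot e_2+R_0+1$. On $\mathcal C$ we have $x\cdot e_1\le\theta\ell$. We also have $y\ge0$ there, with equality only at $x_*$. So $\mathcal C$ contains none of the three atoms.

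**The null law.** For weights $\pi$ on the atoms, the unguided field is

$$
V_\pi(x)=\frac{\sum_j\pi_jK(x,z_j)(z_j-x)}{\sum_j\pi_jK(x,z_j)} .
$$

We use the following stability property. Restrict the weights to a given set of atoms containing $z_2$. Suppose that $\pi_2>0$, and that all $V_\pi$-trajectories from $\mathcal C$ converge to $z_2$ and avoid the other atoms of that set. Then the same holds for all nearby weights and all initial points near $\mathcal C$.

To see this, note that $V_\pi(x)=z_2-x+O(|x-z_2|^d)$ near $z_2$, uniformly for nearby weights. A fixed small ball is therefore attracted to $z_2$. Each trajectory enters this ball in finite time, through a region where the field is smooth in $(x,\pi)$. Continuous dependence and compactness of $\mathcal C$ give the property.

For $\pi=(0,1,0)$, trajectories from $\mathcal C$ are segments toward $z_2$, and they avoid $z_3$. Stability for the set $\{z_2,z_3\}$ gives weights $(0,1-\pi_3,\pi_3)$, with $\pi_3>0$, whose trajectories from $\mathcal C$ still converge to $z_2$ and avoid $z_3$.

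Along these trajectories $\dot y>-y$, because $y(z_2)=0$ and $y(z_3)=1$. So $y>0$ at all positive times, and they also avoid $z_1$. Stability for all three atoms now gives a law $\mu_1^\emptyset$ with positive weights, and a number $0<\eta<(1-\theta)\ell/2$, such that

$$
T_\emptyset=z_2\ \text{ on }\ \mathcal C_\eta=\{x:\operatorname{dist}(x,\mathcal C)\le\eta\},\qquad z_1\notin\mathcal C_\eta .
$$

**The conditional law.** For any conditional weights and any $z\in M$, solutions of (2) satisfy $|\dot X+X|\le3\max_j|z_j|$. Those starting in $\mathsf B$ therefore stay in the closed ball $\mathsf B'$ of that radius. The compact set

$$
\mathcal K=\mathsf B'\cap\{x\cdot e_1\le(1+\theta)\ell/2\}
$$

excludes $z_2$ and $z_3$. On it, $K(\cdot,z_2)$ and $K(\cdot,z_3)$ are bounded above, and $K(\cdot,z_1)$ is bounded below by a positive constant. Give $z_2$ and $z_3$ positive conditional weights so small that

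$$
|V_c(x)-(z_1-x)|\le\eta/2\quad\text{on }\mathcal K .
$$

**No endpoint is consistent.** Let $X$ solve (2) with $x\in\mathsf B$ and $z\in M$. While $X$ lies in $\mathcal K$,

$$
\frac d{ds}(X\cdot e_1)\le-X\cdot e_1+\theta\ell+\eta/2 .
$$

Thus $X\cdot e_1\le\theta\ell+\eta/2<(1+\theta)\ell/2$, and $X$ never leaves $\mathcal K$. It cannot converge to $z_2$ or $z_3$.

The remaining case is $z=z_1$. While $X$ lies in $\mathcal C_\eta$, equation (2) gives $|\dot X-(x_*-X)|\le\eta/2$. Hence $X(s)$ is within $\eta/2$ of the point $e^{-s}x+(1-e^{-s})x_*\in\mathcal C$. So $X$ never leaves the closed set $\mathcal C_\eta$, and it cannot converge to $z_1$. ∎
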